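# Learning to Reason about Stable Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Learning to Reason framework, an agent interacts with an unknown world and must then decide which queries the world implies. For worlds with a polynomial size DNF, Khardon and Roth showed that this is feasible when the queries have a small monotone basis, as Horn clauses and clauses of logarithmic width do. We replace this syntactic condition by a semantic one.

Call a clause *stable* if its status, implied or not, survives with probability at least 1/2 + γ when each of its literals is negated independently with probability σ. For every fixed σ > 0, we give a randomized algorithm that, in every world with an s-term DNF and on every sequence of clauses, makes poly(s, 1/γ) mistakes on the stable ones. It takes polynomial time per query, and it asks entailment questions about clauses between queries. No restriction is placed on the width, signs or distribution of the queries.

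A special case concerns the learning of DNF itself. At any fixed noise rate, the noise-smoothed value of a DNF formula can be predicted to within γ, with polynomially many mistakes and in polynomial time, using membership queries. Thus DNF is learnable on its noise-stable points with no distributional assumption.

We also show that, for DNF worlds, reasoning about all clauses is equivalent to mistake-bound learning of DNF with membership queries, which is believed to be intractable.

**Categories and Subject Descriptors:** I.2.3 [Artificial Intelligence]: Deduction and Theorem Proving; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** DNF, Fourier analysis, knowledge representation, mistake bounds, noise stability

## 1. Introduction

Consider an agent that supervises a plant. It receives readings from some of the plant's many sensors and is asked whether this combination can occur in normal operation. The question mentions hundreds of attributes, some true and some false, and the next question will mention different ones. Since a few readings may be wrong, the agent is most useful when the answer does not hang on any one of them. Can it learn to answer all such questions?

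The Learning to Reason framework of Khardon and Roth [1997] makes this precise. The world is a Boolean function W, which the agent explores through an interface, and a query α asks whether W ⊨ α. Their central result is that an agent can learn to reason in any world with a polynomial size DNF, although it is not known how to learn the DNF. The queries must be *common*, that is, they must have a monotone basis of polynomial size. The queries of our agent are long clauses with mixed signs, and are far from common.

Khardon and Roth considered the other main tool for DNF, the Fourier algorithm of Jackson [1997], and set it aside for two reasons (their footnote 10). It is tied to a particular distribution, and the representation it produces does not support reasoning.

In this paper we overcome both obstacles. We develop a Fourier representation that serves all bounded product distributions at once, on all subsets of the variables, and we show that it can be learned. By placing such a distribution around each query, the agent can answer every query whose answer is stable under noise.

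### 1.1. Overview of the Paper

Fix a noise rate 0 < σ ≤ 1/2. For a clause α, let q(α) be the probability that W fails to imply α after each literal of α is negated independently with probability σ. The first three results below are for randomized algorithms, and the degrees of their polynomials depend on σ.

— Let W be any s-term DNF. On any sequence of clauses, the agent estimates q(α) to within γ on all but poly(s, 1/γ) rounds. Its mistakes on stable clauses are therefore bounded by the same quantity. It runs in polynomial time and uses an entailment oracle for clauses between rounds (Theorem 6.2.1).

— Let f be any s-term DNF. On any sequence of assignments, the probability that f accepts a noisy copy of the assignment can be estimated with the same guarantee, using only membership queries (Corollary 6.3.1).

— Membership queries also suffice for reasoning when the teacher announces a product distribution in each round, with probabilities in [σ, 1 − σ], and draws its clause from it. The distributions may change arbitrarily. The expected number of mistakes in N rounds is poly(s, 1/ε) + 3εN (Theorem 6.4.1).

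— For DNF worlds, Learning to Reason about *all* clauses is equivalent to Learning to Classify with membership queries, even if the reasoner has the entailment oracle (Theorems 4.1 and 4.3). One direction shows that worlds with both a small CNF and a small DNF admit a mistake-bound algorithm for all CNF queries.

Two ideas are involved. The first is a normalization. The Fourier coefficients of a term depend on the distribution of all its variables, so what is learned under one distribution seems to say little about another. However, multiplying the terms of a DNF by positive numbers does not change where their sum is zero. If each term is divided by its probability, its expansion in a suitable system has all coefficients equal to 0 or 1, *whatever the distribution*. Each distribution then gives evidence about one fixed coefficient vector.

The second idea deals with long terms. A term with many literals may meet each query in only a few of them, and then it has too many relevant coefficients. We show that a short random walk finds all but O(log s) literals of some term. Only the missing literals need a Fourier expansion.

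### 1.2. Comparison with Related Work

The closest result on reasoning is Theorem 6.5.1.1 of Khardon and Roth [1997], which rests on the monotone theory of Bshouty [1995]. It handles common queries with membership queries and a list of models. Stable clauses can require exponentially many models (Section 3), so that method does not reach them. Our main theorem uses a stronger interface, the entailment oracle of Frazier and Pitt [1993]. It does not contain the earlier theorem, since a Horn clause need not be stable. Work on reasoning from partial examples [Khardon and Roth 1999; Juba 2015] measures validity against a distribution over the world's models. Here a countermodel may be arbitrarily rare among those models.

Jackson [1997] learns DNF with membership queries under a fixed product distribution with probabilities bounded away from 0 and 1. Kalai et al. [2009] and Feldman [2012] recover a DNF from its large Fourier coefficients, again under one product distribution. Awasthi et al. [2013] treat a wider class of smooth distributions, for decision trees of logarithmic depth. With no assumption on the examples, polynomial size DNF is learnable in time $2^{\tilde O(n^{1/3})}$ [Klivans and Servedio 2004]. For noise-stable points, a linear learner over all short terms takes time $n^{O(\log (s/\gamma))}$, and we know of no earlier polynomial bound. Judging a classifier by its behavior on perturbed inputs is also the basis of randomized smoothing [Cohen et al. 2019] and of the smoothed learning model of Chandrasekaran et al. [2024].

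Several of our tools are borrowed. Large Fourier coefficients are found by the search of Goldreich and Levin [1989] and Kushilevitz and Mansour [1993], which Bellare [1991] extended to product distributions. Using that search to obtain a sparse gradient is due to Gopalan et al. [2008]. Our potential argument is the standard one for on-line gradient descent [Zinkevich 2003].

Alman et al. [2025] use a random walk on the models of a DNF to produce, in quasipolynomial time, a list that contains one of its terms. Lemma 5.1.1 asks for less and runs in polynomial time. Its proof adapts the entropy proof of the edge-isoperimetric inequality (see Boucheron et al. [2013]).

Section 2 gives background and Section 3 defines stable queries. Section 4 treats unrestricted queries. Section 5 develops the knowledge representation, and Section 6 gives the algorithms and the main results.

## 2. Preliminaries

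The variables are $x_1,\dots,x_n$, and logarithms are to base 2. A *term* is a set of literals on distinct variables, read as their conjunction. Partial assignments are also written as terms. Two terms are *compatible*, written $\rho\sim T$, if neither contains the negation of a literal of the other. We write $[\,\cdot\,]$ for the indicator of a statement.

### 2.1. Reasoning

The world W is a disjunction of at most s terms. We fix one such representation and speak of *the terms of W*. The agent knows n and the bound s ≥ 2.

For a partial assignment ρ, let $\alpha_\rho$ be the clause $\neg\rho$. Every clause other than a tautology has this form, and we ignore tautologies. Then $W\not\models\alpha_\rho$ if and only if ρ is compatible with some term of W.

For an assignment z, let $z[\rho]$ be z with the variables of ρ reset according to ρ.

**Observation 2.1.1.** *If z satisfies the term T and $\rho\sim T$, then $z[\rho]$ satisfies T.*

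### 2.2. The Learning Interface

*Definition 2.2.1.* The *membership oracle* MQ returns W(x) on input x. The *entailment oracle* EnMQ says whether W ⊨ α on input α. We apply it only to clauses. A call to MQ is a call to EnMQ on a clause of width n.

*Definition 2.2.2.* The *reasoning query oracle* RQ presents a query α, receives the agent's answer to "W ⊨ α?", and says whether it was right. After a wrong "yes", it supplies a model of W that falsifies α.

*Definition 2.2.3.* A *Mistake Bound Learn to Reason* (MB-L2R) algorithm answers each query without using the interface, and may use the interface before the next query. It takes polynomial time per round and makes polynomially many mistakes on any sequence of queries from its query class. *Mistake Bound Learn to Classify* (MB-L2C) is defined in the same way for predicting W(x).

We allow randomization in the following sense. The agent may toss coins between rounds, and its answers are determined by its state. The mistake bound must hold with probability at least 1 − δ over the entire infinite sequence, against a teacher who sees the state.

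## 3. Stable Queries

*Definition 3.1.* *Evidence* is a pair $\nu=(S,(p_i)_{i\in S})$, where $S\subseteq\{1,\dots,n\}$ and $\sigma\le p_i\le 1-\sigma$. It defines a random partial assignment ρ to the variables in S, which sets $x_i=1$ with probability $p_i$, independently.

Probabilities, including σ, are binary fractions, and running times may depend polynomially on their length. We write $\mathbf E_\nu$ and $\Pr_\nu$ for averages over ρ.

*Definition 3.2.* For a clause α, let $\nu_\alpha$ be the evidence obtained from the partial assignment $\neg\alpha$ by flipping each value with probability σ. Put
$$q(\alpha)=\Pr_{\nu_\alpha}[\,W\not\models\alpha_\rho\,].$$

*Definition 3.3.* A clause α is *(σ, θ, γ)-stable* if either $W\not\models\alpha$ and $q(\alpha)\ge\theta+\gamma$, or $W\models\alpha$ and $q(\alpha)\le\theta-\gamma$. A CNF query is stable if all its clauses are.

The case θ = 1/2 is the one described in the abstract. Smaller thresholds capture a condition that does not mention noise.

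**Claim 3.4.** *Fix an integer a ≥ 1 and a constant b > 0. There is a constant σ such that each of the following clauses is $(\sigma,\tfrac34s^{-a},\tfrac14s^{-a})$-stable:*

*(i) a clause α such that some term of W is compatible with $\neg\alpha$ and contains at most $a\log s$ of its variables;*

*(ii) a clause α such that every model of W satisfies at least $b\log s$ of its literals.*

PROOF. Choose σ ≤ 1/2 with $b\log(1/\sigma)\ge a+2$. In case (i), α is not implied, and the term stays compatible with probability at least $(1-\sigma)^{a\log s}\ge s^{-a}$.

In case (ii), α is implied. Every term of W contains at least $b\log s$ literals of α, since a term can be completed to a model that falsifies all the other literals of α. For the term to become compatible, all these literals must be flipped. Hence $q(\alpha)\le s\sigma^{b\log s}\le s^{-a}/2$. □

A list of models cannot handle stable queries. In the world W ≡ 1, every clause of width n has q = 1 and a single countermodel. An agent that answers "no" only when a stored model falsifies the query therefore needs all $2^n$ models.

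## 4. The Relation between L2R and L2C

Before using stability, we show what happens without it. Khardon and Roth [1997, Theorem 4.1] observed that reasoning about all clauses yields classification. For DNF worlds the converse also holds.

**Theorem 4.1.** *Let $\mathcal F$ be a class of functions with polynomial size DNF. If $\mathcal F$ has an MB-L2C algorithm using MQ, then $(\mathcal F,\mathrm{CNF})$ has an MB-L2R algorithm using RQ and MQ.*

PROOF. Keep the classifier's current prediction rule h and a set Γ of models, initially empty. Answer "no" if and only if $h(z[\rho])=1$ for some $z\in\Gamma$ and some clause $\alpha_\rho$ of the query.

If "no" is wrong, then $W(z[\rho])=0$, and we give this mistake to the classifier. If "yes" is wrong, we receive a model x that falsifies some clause $\alpha_\rho$. We then ask MQ about all the points $z[\rho]$. If one of them is a model, it is a mistake of h, and we give it to the classifier.

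Otherwise, by Observation 2.1.1, no term satisfied by x is satisfied by a member of Γ. We add x to Γ. This last case occurs at most s times. □

Bshouty [1995] learns every Boolean function from equivalence and membership queries in time polynomial in n, its DNF size and its CNF size. Predicting with the current hypothesis makes this an MB-L2C algorithm.

**Corollary 4.2.** *There is an MB-L2R algorithm, using RQ and MQ, for worlds with polynomial size CNF and DNF and for all CNF queries.*

For these worlds, Khardon and Roth [1997, Theorem 6.4.1] gave a batch algorithm for relevant and common queries. We next show that the entailment oracle does not make the unrestricted problem easier than classification.

**Theorem 4.3.** *If there is an MB-L2R algorithm for DNF worlds and all clauses, using RQ and EnMQ, then DNF has an MB-L2C algorithm using MQ.*

PROOF. Let p bound the reasoner's mistakes and its time per round. Keep a set Γ of models, initially empty, and run the reasoner as follows.

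To classify x, present $\alpha_x$ and predict 1 if the answer is "no". If the prediction is right, restore the reasoner's state. If it is wrong, report the mistake, with x as the counterexample when one is due, and *record* x if it is a model. Answer a call $\mathrm{EnMQ}(\alpha_\rho)$ by "no" if $W(z[\rho])=1$ for some $z\in\Gamma$, recording one such point, and by "yes" otherwise. If the reasoner exceeds either bound, add the recorded points to Γ and restart it.

Let $W_\Gamma$ be the disjunction of those terms of W that are satisfied by a member of Γ. As long as all recorded points satisfy $W_\Gamma$, Observation 2.1.1 shows that every answer given to the reasoner is correct for the world $W_\Gamma$. So, except with the reasoner's failure probability δ, a restart adds a term to $W_\Gamma$.

With probability at least 1 − (s + 1)δ, there are therefore at most s restarts and at most (s + 1)(p + 1) mistakes. Each run records O(p²) points, so the time is polynomial. □

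DNF is not learnable in polynomial time if local pseudorandom generators with polynomial stretch exist [Daniely and Vardi 2021]. Under cryptographic assumptions, membership queries do not help with this problem [Angluin and Kharitonov 1995]. Some restriction on the queries therefore appears to be necessary.

## 5. The Knowledge Representation

We develop the two parts of the representation, and then show how to compute a correction to it.

### 5.1. Finding Most of a Term

Let F be a DNF and let y be a model of F. Let C(y) be the set of literals of y whose individual flip makes F false. If y satisfies a term T of F, then $C(y)\subseteq T$. At a given model, C(y) may miss most of T, because other terms cover the neighboring points. A short random walk repairs this.

**Lemma 5.1.1.** *Let F be a DNF with at most s terms on m variables. Given one model of F, and using O(m²) membership queries, one can find a model y and the set C(y) such that, with probability at least 1/2, some term T satisfied by y has*
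$$|T\setminus C(y)|\le 2\log s+2 .$$

PROOF. The case m = 0 is trivial. Otherwise, start at the given model. In each step, choose a variable uniformly, give it a uniformly random value, and keep the change if the result is a model. Let $X^t$ be the position after t steps. Output $y=X^t$ for a uniform $t\in\{0,\dots,m^2-1\}$, and compute C(y) with m more queries.

Fix t. Write $X=X^t$, let $H_t$ be its entropy, and let $X_{-i}$ be X without coordinate i. Suppose the next step chooses i. Then $X_{-i}$ is unchanged. Given $X_{-i}$, the new coordinate is uniform if both completions are models, and is determined otherwise. The new position thus has entropy
$$H_t-H(X_i\mid X_{-i})+\Pr[\,x_i\text{ does not occur in }C(X)\,].$$
By the chain rule, $\sum_iH(X_i\mid X_{-i})\le H_t$. Averaging over i and using the concavity of entropy, we get
$$m(H_{t+1}-H_t)\ \ge\ m-\mathbf E|C(X)|-H_t. \tag{1}$$

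Let T(X) be the first term satisfied by X. Conditioning on this term gives
$$H_t\le\log s+m-\mathbf E|T(X)|. \tag{2}$$
Since $C(X)\subseteq T(X)$, Eqs. (1) and (2) imply
$$\mathbf E|T(X)\setminus C(X)|\le\log s+m(H_{t+1}-H_t).$$
The differences $H_{t+1}-H_t$ sum to at most m. So, averaged over t, the right side is at most log s + 1. The lemma follows from Markov's inequality. □

### 5.2. Normalized Terms

Fix evidence ν. For a literal ℓ on a variable in S, put
$$\psi_\ell(\rho)=\frac{[\ell\in\rho]}{\Pr_\nu[\ell\in\rho]}-1 .$$
For a literal on a variable outside S, put $\psi_\ell=0$. For a term E, put $\psi_E=\prod_{\ell\in E}\psi_\ell$, with $\psi_\emptyset=1$. For every term D,
$$\sum_{E\subseteq D}\psi_E(\rho)=\prod_{\ell\in D}\bigl(1+\psi_\ell(\rho)\bigr)=\frac{[\rho\sim D]}{\Pr_\nu[\rho\sim D]} . \tag{3}$$
The functions $\psi_E$ depend on ν, but the coefficients in Eq. (3) do not.

Let K be a positive integer, to be fixed in Section 6.

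*Definition 5.2.1.* A *knowledge base* consists of:

— a list of pairs $(y_1,C_1),\dots,(y_L,C_L)$, where $y_j$ is a model of W and $C_j$ is a term;

— a vector w indexed by pairs (j, E), where 1 ≤ j ≤ L and E is a term with at most K literals. Only its nonzero entries are stored.

Given evidence ν, it defines
$$P_w(\rho)=\sum_{j,E}w_{j,E}\,[\rho\sim C_j]\,\psi_E(\rho),\qquad h_\nu(\rho)=[\,P_w(\rho)\ge 1/2\,].$$
The value $h_\nu(\rho)=1$ is the prediction that ρ extends to a model of W.

*Definition 5.2.2.* A term T of W is *captured* if, for some j, the model $y_j$ satisfies T, $C_j\subseteq T$, and $|T\setminus C_j|\le K$.

**Lemma 5.2.3.** *For each list of pairs there is a vector $w^*$, with $\|w^*\|_1\le s2^K$, that has the following property for all evidence ν. If ρ is compatible with a captured term then $P_{w^*}(\rho)\ge1$, and otherwise $P_{w^*}(\rho)=0$.*

PROOF. For each captured T, choose an index j that captures it, and add 1 to $w^*_{j,E}$ for every $E\subseteq T\setminus C_j$. By Eq. (3), the contribution of T to $P_{w^*}(\rho)$ is $[\rho\sim T]\,/\Pr_\nu[\rho\sim T\setminus C_j]$. □

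### 5.3. Computing a Correction

Let G be a function from assignments to S into {−1, 0, 1}. Define a vector d, indexed like w, by
$$d_{j,E}=\mathbf E_\nu\bigl[\,G(\rho)\,[\rho\sim C_j]\,\psi_E(\rho)\,\bigr]. \tag{4}$$
Then $\langle d,v\rangle=\mathbf E_\nu[G\,P_v]$ for every vector v. Although d has too many entries to list, it is short and its large entries can be found.

**Lemma 5.3.1.** *We have $\|d\|_2^2\le L\sigma^{-K}$. Moreover, given the ability to evaluate G, one can output a list that, with probability at least 1 − δ, contains every (j, E) with $|d_{j,E}|>\tau$. The time is polynomial in n, L, $\sigma^{-K}$, 1/τ and log(1/δ).*

PROOF. For $i\in S$, let $\phi_i=(x_i-p_i)/\sqrt{p_i(1-p_i)}$. The products $\phi_B=\prod_{i\in B}\phi_i$, for $B\subseteq S$, form an orthonormal basis under ν. Fix j, and let $\hat G(B)$ be the coefficients of the function $G_j(\rho)=G(\rho)[\rho\sim C_j]$. Their squares sum to at most 1. Now
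$$\psi_{x_i}=\sqrt{\frac{1-p_i}{p_i}}\;\phi_i,\qquad \psi_{\overline{x_i}}=-\sqrt{\frac{p_i}{1-p_i}}\;\phi_i,\qquad \frac{1-p_i}{p_i}+\frac{p_i}{1-p_i}\le\frac1\sigma .$$
So, summing over the terms E whose set of variables is B, with |B| ≤ K,
$$\sum_E d_{j,E}^2\le\sigma^{-K}\hat G(B)^2. \tag{5}$$
Entries whose term has a variable outside S are zero. Summing Eq. (5) over B and j gives the norm bound.

For the list, put $\kappa=\tau^2\sigma^K$. By Eq. (5), it suffices to find all B with |B| ≤ K and $\hat G(B)^2\ge\kappa$, and to output the at most $2^K$ terms on each.

Order the variables of S. For a subset B of the first i variables, let ω(i, B) be the sum of $\hat G(B\cup B')^2$ over all subsets B′ of the remaining variables. Then
$$\omega(i,B)=\mathbf E\bigl[\,G_j(u,z)\,G_j(u',z)\,\phi_B(u)\,\phi_B(u')\,\bigr],$$
where u and u′ are independent assignments to the first i variables, and z assigns the rest. For |B| ≤ K, the quantity averaged is rational and at most $\sigma^{-K}$ in absolute value. Sampling therefore estimates ω(i, B) to within κ/4 in the time allowed.

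Start with (0, ∅). Extend each surviving pair by the next variable in both ways, and keep the extensions that have |B| ≤ K and an estimate of at least κ/2. If all estimates are accurate, every prefix of a set that we seek survives. At most 4/κ pairs survive at any level, since the weights at one level sum to at most 1. We abort if this number is exceeded. □

## 6. Learning to Reason in DNF Worlds

The agent corrects its knowledge base by comparing its predictions with the results of a search for models. We use one of two *finders*. Given ρ, each returns either a model of W that extends ρ or "none".

— The *entailment finder* asks $\mathrm{EnMQ}(\alpha_\rho)$. If ρ can be extended, it builds an extension one variable at a time, with at most n more calls.

— The *membership finder* holds a growing set Γ of models, which includes every $y_j$. It asks MQ about $z[\rho]$ for each $z\in\Gamma$ and returns the first model found.

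Let g(ρ) = 1 if the finder returns a model, and g(ρ) = 0 otherwise. For both finders, g never decreases over time. For both, g(ρ) = 1 whenever ρ is compatible with a captured term; for the second this is Observation 2.1.1. Put
$$\mathrm{err}(\nu)=\Pr_\nu[\,h_\nu(\rho)\ne g(\rho)\,].$$

### 6.1. The Update Procedure

Given 0 < ε, δ ≤ 1/2, set
$$k=\lceil\sigma^{-1}\ln(8s/\epsilon)\rceil,\qquad K=k+\lceil2\log s\rceil+2,\qquad A=s2^K,$$
$$J=\lceil(16/\epsilon)\ln(2s/\delta)\rceil,\qquad R=2(sJ+1)\sigma^{-K},$$
$$\eta=\epsilon/(8R),\qquad M=\lceil64A^2R/\epsilon^2\rceil .$$
With these values,
$$(s+1)M=(s/\epsilon)^{O(\sigma^{-1}\log(1/\sigma))}\log(1/\delta). \tag{6}$$

The list of pairs is initially empty and w = 0. Figure 1 describes the procedure *Update*. Its calls are grouped into *phases* of M calls each. The vector w is adjusted during a phase, and the list is extended at the end of it.

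> **Procedure Update(ν)**
>
> 1. Let $G=g-h_\nu$, and let d be given by Eq. (4).
> 2. Apply Lemma 5.3.1 with τ = ε/(16A). Let U be the union of its list and the support of w.
> 3. By sampling, compute a vector $\tilde d$, supported on U, whose Euclidean distance from the restriction of d to U is at most $\beta=\epsilon/(16(A+\|w\|_1))$.
> 4. Set $w\leftarrow w+\eta\tilde d$, and store ν.
> 5. If this is the Mth call of the phase, repeat the following J times, and then set w ← 0.
>    - Choose one of the phase's M pieces of evidence uniformly, draw ρ from it, and run the finder.
>    - If it returns a model, apply Lemma 5.1.1 to W restricted by ρ, starting from that model. Append (y ∪ ρ, C(y)) to the list.
>
> FIG. 1. The Procedure *Update*.

We stop updating after (s + 1)M − 1 calls, so that L ≤ sJ throughout.

**Theorem 6.1.1.** *Let W have a DNF with at most s terms. Suppose that Update is called on adaptively chosen evidence, and that err(ν) ≥ ε at the time of each call. With probability at least 1 − δ, fewer than (s + 1)M such calls can be made. For fixed σ, each call takes time polynomial in n, s, 1/ε and log(1/δ), counting a use of the finder as one step. So does each evaluation of $h_\nu$.*

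PROOF. We first bound the time. Each call enlarges the support of w by at most the length of the list in Lemma 5.3.1. The quantities averaged in step 3 are bounded by $\sigma^{-K}$, so their estimates may be taken to obey the same bound. Since w is reset every M calls, both |U| and $\|w\|_1$ are polynomially bounded. The accuracy required in step 3 is then inverse polynomial, and the estimates can be rounded to short binary fractions.

Choose the sample sizes so that steps 2 and 3 fail with probability at most δ/(2(s + 1)M) in each call. For the analysis, allow call number (s + 1)M to carry out steps 1–4, and assume that none of these failures occurs.

Consider a phase that receives all M calls. The set of captured terms is fixed until its step 5. Let $w^*$ be given by Lemma 5.2.3, so that $\|w^*\|_2\le\|w^*\|_1\le A$. For the tth call of the phase, let
$$u_t=\Pr_{\nu}[\,g(\rho)=1\text{ and }\rho\text{ is compatible with no captured term}\,].$$
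We show that the $u_t$ must be large on average.

Fix a call, and consider $G(\rho)\,(P_{w^*}(\rho)-P_w(\rho))$ at a point where $G(\rho)\ne0$.

— If G(ρ) = −1, then g(ρ) = 0, so no captured term is compatible with ρ. Thus $P_{w^*}(\rho)=0$ and $P_w(\rho)\ge1/2$, and the product is at least 1/2.

— If G(ρ) = 1 and a captured term is compatible with ρ, then $P_{w^*}(\rho)\ge1$ and $P_w(\rho)<1/2$. The product is again at least 1/2.

— If G(ρ) = 1 and no captured term is compatible with ρ, the product is at least −1/2. This case has probability at most $u_t$.

It follows that
$$\langle d,w^*-w\rangle\ \ge\ \mathrm{err}(\nu)/2-u_t\ \ge\ \epsilon/2-u_t .$$

Now replace d by $\tilde d$. Outside U, both w and $\tilde d$ vanish and the entries of d are at most τ in absolute value. These coordinates change the inner product by at most τA = ε/16. The coordinates in U change it by at most $\beta\|w^*-w\|_2\le\epsilon/16$. Hence
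$$\langle\tilde d,w^*-w\rangle\ge3\epsilon/8-u_t. \tag{7}$$

By Lemma 5.3.1, $\|\tilde d\|_2^2\le(\|d\|_2+1)^2\le R$. So step 4 gives
$$\|w+\eta\tilde d-w^*\|_2^2\le\|w-w^*\|_2^2-2\eta\langle\tilde d,w^*-w\rangle+\eta^2R .$$
Sum this over the phase, which starts from w = 0. The left side of Eq. (7) then has average at most
$$\frac{A^2}{2\eta M}+\frac{\eta R}{2}\le\frac\epsilon8 .$$
Therefore
$$\frac1M\sum_{t=1}^Mu_t\ge\frac\epsilon4 . \tag{8}$$

Next consider one trial in step 5, and let S be the set of variables of the chosen evidence. Since g never decreases, Eq. (8) shows that, with probability at least ε/4, the finder returns a model and no previously captured term is compatible with ρ. The probability that ρ is compatible with some term having more than k literals on S is at most $s(1-\sigma)^k\le\epsilon/8$.

So, with probability at least ε/8, the finder returns a model and every term compatible with ρ was uncaptured and has at most k literals on S. These terms, with their literals on S deleted, form a DNF for W restricted by ρ. By Lemma 5.1.1, with probability at least 1/2 one of them, T, is satisfied by y ∪ ρ and has
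$$C(y)\subseteq T,\qquad |T\setminus C(y)|\le k+2\log s+2\le K .$$
Thus a trial captures a previously uncaptured term with probability at least ε/16. All J trials fail with probability at most δ/(2s).

With probability at least 1 − δ overall, each of the first s completed phases therefore captures a new term. Once all terms are captured, every $u_t$ is zero, and Eq. (8) shows that no further phase can receive M calls. □

### 6.2. Reasoning about Stable Queries

We now use the entailment finder, for which g(ρ) = 1 exactly when $W\not\models\alpha_\rho$. In particular, $q(\alpha)=\mathbf E_{\nu_\alpha}[g]$.

A *flip pattern* is a random set of variables that contains each variable independently with probability σ. Applying it to $\neg\alpha$ gives a sample from $\nu_\alpha$, so one collection of patterns serves all clauses. Figure 2 gives the algorithm. It runs *Update* with accuracy ε = γ/4 and confidence δ/2.

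> **Algorithm Stable-L2R-DNF**
>
> 1. Draw m flip patterns.
> 2. Receive a query. For each of its clauses α, apply the patterns to $\neg\alpha$, and let $\hat q(\alpha)$ be the average of $h_{\nu_\alpha}$ on the resulting samples.
> 3. Answer "yes" if and only if $\hat q(\alpha)<\theta$ for every clause.
> 4. After answering, use EnMQ to compute, for each clause, the fraction $\hat e(\alpha)$ of its samples on which $h_{\nu_\alpha}\ne g$.
> 5. If $\hat e(\alpha)\ge\gamma/2$ for some clause, call *Update*$(\nu_\alpha)$ for one such clause and go to 1. Otherwise go to 2.
>
> FIG. 2. The Algorithm *Stable-L2R-DNF*.

**Theorem 6.2.1.** *Fix 0 < σ ≤ 1/2, let 0 < γ, δ ≤ 1/2, and let W have a DNF with at most s terms. With probability at least 1 − δ, on any adaptively chosen sequence of CNF queries, there are at most*
$$(s/\gamma)^{O(\sigma^{-1}\log(1/\sigma))}\log(1/\delta)$$
*rounds in which some clause has $|\hat q(\alpha)-q(\alpha)|\ge\gamma$. Each round takes time polynomial in n, s, 1/γ, log(1/δ) and the size of the query.*

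*In particular, Stable-L2R-DNF is an MB-L2R algorithm, using EnMQ, for DNF worlds and (σ, θ, γ)-stable queries. The bound on its mistakes on stable queries holds even if unstable queries are mixed in.*

PROOF. Between calls to *Update*, the knowledge base is fixed, and the patterns were drawn after it was fixed. There are $3^n$ clauses. By Hoeffding's inequality, except with probability $4\cdot3^ne^{-m\gamma^2/8}$, every clause α satisfies
$$\bigl|\hat q(\alpha)-\mathbf E_{\nu_\alpha}[h_{\nu_\alpha}]\bigr|\le\gamma/4,\qquad |\hat e(\alpha)-\mathrm{err}(\nu_\alpha)|\le\gamma/4. \tag{9}$$
Patterns are drawn for at most (s + 1)M knowledge bases. A polynomial m therefore makes Eq. (9) hold for all of them with probability at least 1 − δ/2.

Assume that it does. Whenever step 5 asks for an update, $\mathrm{err}(\nu_\alpha)\ge\gamma/4=\epsilon$. By Theorem 6.1.1, except with probability δ/2, this happens in fewer than (s + 1)M rounds.

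In every other round, each clause has $\mathrm{err}(\nu_\alpha)<3\gamma/4$, and so
$$|\hat q(\alpha)-q(\alpha)|\le\gamma/4+\mathrm{err}(\nu_\alpha)<\gamma .$$
In such a round, a stable clause has $\hat q(\alpha)<\theta$ if and only if W implies it. The stated bound is Eq. (6). □

The mistake bound does not depend on n. Combining the theorem with Claim 3.4 gives a statement that makes no reference to noise.

**Corollary 6.2.2.** *For fixed a and b, there is an MB-L2R algorithm, using EnMQ, for DNF worlds and all clauses that satisfy condition (i) or (ii) of Claim 3.4.*

Theorem 6.1.1 also handles all clauses of width at most log n, stable or not. To answer $\alpha_\rho$, evaluate $h_\nu(\rho)$, where ν is uniform on the variables of ρ. A mistake means that err(ν) ≥ 1/n.

### 6.3. Learning to Classify Stable Points

For a Boolean function f, let $f_\sigma(x)$ be the probability that f(x′) = 1, where x′ is x with each bit flipped independently with probability σ.

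**Corollary 6.3.1.** *Fix σ, and let f be any DNF with at most s terms. There is a randomized on-line algorithm, using only membership queries between rounds, with the following property. With probability at least 1 − δ, on any sequence of assignments x, it predicts $f_\sigma(x)$ to within γ in all but poly(s, 1/γ) log(1/δ) rounds. Each round takes time polynomial in n, s, 1/γ and log(1/δ).*

*Consequently, the same bound holds for its classification mistakes on points x with $\Pr[f(x')=f(x)]\ge1/2+\gamma$.*

PROOF. Apply Theorem 6.2.1 with W = f and θ = 1/2 to the clauses $\alpha_x$, for which $q(\alpha_x)=f_\sigma(x)$. Every partial assignment that the algorithm examines is then total, so every oracle call is a membership query. □

### 6.4. Reasoning without the Entailment Oracle

The entailment oracle was needed to find models for perturbations of the query. If the teacher does the sampling, its counterexamples supply these models.

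Consider the following protocol. In each round the teacher announces evidence ν of its choice, draws ρ from it, and presents $\alpha_\rho$ through RQ. For example, it may announce an arbitrary clause and then ask a perturbed copy of it.

**Theorem 6.4.1.** *Fix σ, and let W have a DNF with at most s terms. In this protocol, there is an algorithm using only RQ and MQ whose expected number of mistakes in N rounds is at most poly(s, 1/ε) + 3εN. Each round takes time polynomial in n, s, 1/ε and log N.*

PROOF. Use the membership finder, and take δ = ε/2. Answer "no" if and only if $h_\nu(\rho)=1$. After answering, do the following in order.

1. Compute g(ρ).
2. Estimate err(ν) to within ε/2, with failure probability ε/(2N). Call *Update*(ν) if the estimate is at least 3ε/2.
3. If the value computed in step 1 was 0 and the teacher supplied a counterexample, add it to Γ.

Since the finder returns only models of W, each mistake is of one of two kinds. Either $h_\nu(\rho)\ne g(\rho)$, or both values are 0 although ρ extends to a model.

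In a mistake of the second kind, Observation 2.1.1 shows that the counterexample satisfies a term that no member of Γ satisfied at the start of the round. There are thus at most s such mistakes, and |Γ| ≤ sJ + s.

Given the past and the announced evidence, a mistake of the first kind has probability err(ν). Except with probability ε, all the estimates are accurate and the conclusion of Theorem 6.1.1 holds. In that case every round with err(ν) ≥ 2ε asks for an update, so there are fewer than (s + 1)M such rounds. The expected number of mistakes is therefore at most s + (s + 1)M + 2εN + εN. □

## 7. Conclusions

In any world with a small DNF, an agent with an entailment oracle can learn to answer every clause whose status is stable under a fixed rate of noise. Its knowledge base is neither a list of models nor a description of the world. It consists of partial terms and one table of coefficients, and each query determines the basis in which that table is read. The same method learns DNF on its noise-stable points, from membership queries and with no distributional assumption.

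We have not handled all clauses, and Section 4 shows that doing so would amount to learning DNF. Three questions remain open.

— The exponent in our bounds is $O(\sigma^{-1}\log(1/\sigma))$. What is the right dependence on σ?

— In Theorem 6.4.1 the agent is told the evidence. Is polynomial time possible if it sees only the perturbed query?

— Can one handle clauses that combine an unperturbed Horn part with a noisy part? This would unite the present result with the monotone theory.
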